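\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Gr}{Gr}

\title{A Sharp Threshold for Generic Uniqueness in Multispectral Fourier Phase Retrieval on Large Symmetric Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multispectral phase retrieval the detector adds the intensities of several components. We determine how many components one Fourier diffraction pattern can identify, when they are complex and share a centrally symmetric support in $\ZZ^d$, $d\ge2$. Suppose that the support contains a sufficiently large cube and has comparable diameter. If $K<2^{d-1}$, a generic $K$-tuple is determined by its summed intensity, up to an unavoidable action of the group $O(2K)$. On large dilates of a symmetric lattice polytope, uniqueness fails almost everywhere for $K\ge2^{d-1}$. In three dimensions the limit is therefore three components.

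The result follows from a theorem on polynomials: for such supports, symmetric or not, a generic sum of $r<2^d$ squares has only one decomposition up to orthogonal transformations. For forms of large degree in $d+1$ variables this covers every subgeneric rank, where the known range was $r\le d+1$. The proof links the threshold to the constant $2^d$ in the Freiman--Bilu theorem on sumsets. Below the threshold we also show that one generic sample more than the number of degrees of freedom gives stable recovery of a generic signal, and that consensus ADMM then converges locally at a linear rate.
\end{abstract}

\noindent\textbf{Key words.} Phase Retrieval, Sums of Squares, Identifiability, Sumsets, ADMM

\section{Introduction}

Roig-Solvas, Makowski and Brooks \cite{RMB} studied the multispectral phase retrieval problem
\begin{equation}\label{LS}
 \min_{x\in\CC^M}\ \sum_{t=1}^T\big(\|A_tx\|^2-b_t\big)^2 ,
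\end{equation}
in which each measurement $b_t$ is an incoherent sum of intensities. They proved that the proximal problem of a single term has no spurious local minimizers, and proposed its solution as the building block of a consensus ADMM solver \cite{Boyd}. Such a solver is useful for reconstruction only if the minimizers of \eqref{LS} identify the signal. Here we ask when they do, for the Fourier measurements produced by diffraction.

Let the signal $y=(y_1,\dots,y_K)$ consist of $K$ complex arrays on a finite set $S\subset\ZZ^d$. Write $Y_k(z)=\sum_{s\in S}y_k(s)z^s$, and let $\TT\subset\CC^d$ be the unit torus. The diffraction pattern is
\begin{equation}\label{intensity}
 I_y(\omega)=\sum_{k=1}^K|Y_k(\omega)|^2,\qquad \omega\in\TT .
\end{equation}
Sampling it at $\omega_1,\dots,\omega_T$ gives \eqref{LS} with $M=K|S|$ and $A_ty=(Y_k(\omega_t))_{k\le K}$. Sums of this kind describe mixtures of objects \cite{MillaneChen} and of mutually incoherent modes \cite{TM}.

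For $K=1$ and $d\ge2$, generic uniqueness is the classical theorem of Hayes \cite{Hayes}. It rests on the unique factorization of $|Y_1|^2$, which says nothing about a sum of several such products. For averaged patterns, Elser and Millane \cite{EM} and Millane and Chen \cite{MillaneChen} used the \emph{constraint ratio} of data to unknowns to predict uniqueness, and tested the prediction numerically. On a large symmetric convex support the pattern holds about $2^d|S|$ real numbers and the signal holds $2K|S|$. The count therefore suggests uniqueness for $K<2^{d-1}$, apart from mixing of the components. We know of no earlier proof that the count is sufficient for $K\ge2$.

A closely related question is studied in algebraic geometry. A general form of degree $2m$ in $d+1$ variables is a sum of $2^d$ squares, and for large $m$ no fewer suffice \cite{FOS}. Ferguson, Ottaviani, Safey El Din and Teixeira Turatti \cite{FOST} asked when a generic sum of $r$ squares has a single $O(r)$-orbit of decompositions, and proved this for $r=2$. Ottaviani and Teixeira Turatti \cite{OT} reached $r\le d+1$, and verified further cases of small degree by computer. Even the weaker statement that there are finitely many orbits is an instance of Fr\"oberg's conjecture \cite{Froberg} in degree $2m$. For large $m$, the results in \cite{OT} give it for $r$ up to about $2d$. Recent work of Boij, Dannetun and Lundqvist \cite{BDL} proves the conjecture up to degree $2m-1$ in the opposite regime, where the number of variables is large compared with $m$.

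In this work we prove generic uniqueness for all $r<2^d$, on every support that contains a sufficiently large cube and has comparable diameter (Theorem~\ref{thm:sos}). For forms of large degree this settles every subgeneric rank, and gives Fr\"oberg's conjecture through degree $2m$ for those ranks (Corollary~\ref{cor:forms}). For phase retrieval with complex components on a common large symmetric support, it proves that the count above gives the exact threshold on dilates of lattice polytopes (Theorem~\ref{thm:pr}).

As in \cite{CC,OT}, we deduce uniqueness from the triviality of a tangential contact locus. In \cite{OT} that locus is computed at a special point. We show instead that at a generic point it is a space of polynomials whose products span few dimensions, and we then apply inverse theorems for sumsets. The passage from such spaces to sumsets through leading exponents is a standard device, used for example in \cite{BCZ}.

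The paper is organized as follows. Section~2 recasts phase retrieval as a sum of squares problem and proves the uniqueness results. Section~3 treats finitely many samples, stability and the ADMM solver. Section~4 discusses the scope of the results.

\section{Global Uniqueness of the Components}

Throughout, $d\ge2$. We call $S\subset\ZZ^d$ \emph{$(N,\theta)$-regular} if it contains a translate of $\{0,\dots,N-1\}^d$ and is contained in a translate of $[0,\theta N]^d$. The lattice points in a large dilate of a bounded set with nonempty interior are regular, with $\theta$ fixed and $N$ proportional to the dilation factor. We write $n=|S|$, and $V$ for the complex span of the monomials $z^s$, $s\in S$.

\subsection{Recasting}

Suppose that $S$ is symmetric, that is, $S=\tau-S$ for some $\tau\in\ZZ^d$. The conjugate reflection $y_k^\sharp(s)=\overline{y_k(\tau-s)}$ defines an antilinear isometric involution of $V$, and
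\[
 Y_k^\sharp(\omega)=\omega^\tau\,\overline{Y_k(\omega)}\qquad(\omega\in\TT).
\]
Let $V_\RR$ be its fixed space, so that $V=V_\RR\oplus iV_\RR$. Write $Y_k=f_{2k-1}+if_{2k}$ with $f_j\in V_\RR$, and put $r=2K$. This identifies the signals isometrically with $V_\RR^r$, and
\begin{equation}\label{recast}
 \omega^\tau I_y(\omega)=\sum_kY_k(\omega)Y_k^\sharp(\omega)=\sum_{j=1}^rf_j(\omega)^2 .
\end{equation}

The real orthogonal group $O(2K)$ acts on the vector $f=(f_1,\dots,f_r)$ and preserves $I_y$. We call two signals \emph{equivalent} if they lie in one orbit. The group contains the unitary mixings of the components and the reflections $y_k\mapsto y_k^\sharp$. For $K=1$ it consists of the usual global phase and conjugate reflection.

A Laurent polynomial is determined by its values on $\TT$. By \eqref{recast} we are thus led to the following problem, in which $S$ need not be symmetric and $r$ need not be even:
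\begin{equation}\label{P1}\tag{P1}
 \text{given } f\in V^r,\ \text{ find all } g\in V^r \text{ with }\ \sum_{j=1}^r g_j^2=\sum_{j=1}^r f_j^2 .
\end{equation}

\subsection{Proof of Generic Uniqueness}

In this subsection $1\le r<2^d$ and $S$ is $(N,\theta)$-regular. After multiplying $V$ by a monomial, we may assume that $S\supset\{0,\dots,N-1\}^d$. For subspaces $U,U'$ of the field $\CC(z)$, let $UU'$ be the span of all products. For $f\in V^r$ define
\[
 F=\operatorname{span}(f_1,\dots,f_r),\qquad J(f)=FV,\qquad C(f)=\{g\in V:\ gV\subset J(f)\}.
\]
The space $J(f)$ is the image of the differential of $\varphi(f)=\sum_jf_j^2$. The \emph{contact space} $C(f)$ contains $F$.

Let $\Omega\subset V^r$ be the nonempty Zariski open set on which the $f_j$ are linearly independent, $\dim J(f)$ is maximal, and $\dim C(f)$ takes its smallest value $c$ among such $f$. On $\Omega$ the linear maps that define $J(f)$ and $C(f)$ have constant rank. Hence these spaces have local holomorphic bases. Moreover, a holomorphically varying element of $J(f)$ can locally be written as $\sum_jf_jh_j$ with $h$ holomorphic, and $h$ can be any admissible choice at one given point.

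Our goal is to prove $c=r$. Lemma~\ref{lem:closed} shows that the products of elements of $C(f)$ span at most $rc$ dimensions. Lemmas~\ref{lem:mult} and~\ref{lem:gap} deduce that either $c=r$ or $c$ grows with $N$. Lemma~\ref{lem:special} replaces $C(f)$ by a set of $c$ lattice points with a small sumset, containing $r$ points of our choice. Lemmas~\ref{lem:points} and~\ref{lem:add} choose these points so that every such set has bounded size. Theorem~\ref{thm:sos} combines the two bounds.

\begin{lemma}\label{lem:closed}
Let $f\in\Omega$ and $g,\tilde g\in C(f)$. If $g\tilde g=\sum_jf_jh_j$ with $h\in V^r$, then every $h_j$ lies in $C(f)$. In particular $C(f)C(f)=F\,C(f)$, and this space has dimension at most $rc$.
\end{lemma}

\begin{proof}
Fix an index $k$ and $v\in V$, and let $f(t)$ be obtained by replacing $f_k$ with $f_k+tv$. Extend $g$ and $\tilde g$ to holomorphic curves $g(t),\tilde g(t)\in C(f(t))$. Their product lies in $J(f(t))$, so we can extend $h$ to a holomorphic curve with $g(t)\tilde g(t)=\sum_jf_j(t)h_j(t)$. Differentiating at $t=0$ gives
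\[
 v\,h_k=\dot g\,\tilde g+g\,\dot{\tilde g}-\sum_jf_j\dot h_j .
\]
All the derivatives belong to $V$, and $g,\tilde g,f_j\in C(f)$. The right side therefore lies in $J(f)$. Since $v$ was arbitrary, $h_k\in C(f)$. The last claim follows because every product $g\tilde g$ lies in $J(f)$.
\end{proof}

For a nonzero Laurent polynomial $p$, let $\lead p\in\ZZ^d$ be its lexicographically largest exponent, and set $\lead(p/q)=\lead p-\lead q$. For a finite-dimensional $U\subset\CC(z)$, let $\lead U$ be the set of leading exponents of its nonzero elements. Gaussian elimination gives $|\lead U|=\dim U$. Also $\lead(UU')\supset\lead U+\lead U'$.

\begin{lemma}\label{lem:mult}
If $\psi\in\CC(z)$ is not constant, then $\{v\in V:\psi v\in V\}$ has codimension at least $N^{d-1}$ in $V$.
\end{lemma}

\begin{proof}
The codimension equals $\dim(V+\psi V)-n$. Subtracting a constant from $\psi$ does not change this number, so we may assume that $a=\lead\psi\ne0$. Then $\lead(V+\psi V)\supset S\cup(S+a)$. On each line parallel to $a$ that meets $S$, the last point $s$ of $S$ satisfies $s+a\notin S$. A line contains at most $N$ of the $N^d$ points of the cube, so there are at least $N^{d-1}$ such lines.
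\end{proof}

Next we exclude contact spaces that are only slightly larger than $F$. An extra element of such a space satisfies an equation over $f_1,\dots,f_r$ with few coefficients, and most perturbations of $f$ leave these coefficients fixed to first order.

\begin{lemma}\label{lem:gap}
If $c>r$, then $rc^2\ge N^{d-1}$.
\end{lemma}

\begin{proof}
On a small ball $\mathcal U\subset\Omega$ choose a holomorphic basis $\gamma_1,\dots,\gamma_c$ of $C(f)$ with $\gamma_j=f_j$ for $j\le r$. Put $g=\gamma_c$, so that $g\notin F$. By Lemma~\ref{lem:closed}, after shrinking $\mathcal U$ there is a holomorphic map $\beta:\mathcal U\to\CC^{rc^2}$ with
\[
 g\,\gamma_i=\sum_{l=1}^c\Big(\sum_{j=1}^r\beta_{ijl}(f)\,f_j\Big)\gamma_l,\qquad i=1,\dots,c .
\]
Define
\[
 \Phi(\beta;x,w)=\det\Big(wI_c-\big(\textstyle\sum_j\beta_{ijl}x_j\big)_{i,l}\Big).
\]
This polynomial is monic in $w$ and homogeneous of degree $c$ in $(x,w)$. Since $(\gamma_i)$ is an eigenvector over $\CC(z)$ with eigenvalue $g$, we have $\Phi(\beta(f);f,g)=0$ for all $f\in\mathcal U$. On the other hand $\partial_w^c\Phi=c!$. Hence there is a derivative $\Psi=\partial_w^q\Phi$, with $0\le q<c$, such that
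\begin{equation}\label{Psi}
 \Psi(\beta(f);f,g)=0\quad\text{for all } f\in\mathcal U,
\end{equation}
while $\partial_w\Psi(\beta(f);f,g)\ne0$ in $\CC(z)$ for some $f\in\mathcal U$. Fix such an $f$ and put
\[
 \psi_j=-\frac{\partial_{x_j}\Psi(\beta(f);f,g)}{\partial_w\Psi(\beta(f);f,g)}\in\CC(z).
\]

Let $V_j$ consist of those $v\in V$ for which $\beta$ has zero derivative when $f_j$ is moved in the direction $v$. It has codimension at most $rc^2$. Differentiating \eqref{Psi} in such a direction gives $\psi_jv=\dot g\in V$.

If $rc^2<N^{d-1}$, Lemma~\ref{lem:mult} now shows that every $\psi_j$ is constant. Euler's identity for the homogeneous polynomial $\Psi$, together with \eqref{Psi}, gives $g=\sum_j\psi_jf_j$. Then $g\in F$, a contradiction.
\end{proof}

To bound $c$ from above we pass to lattice points.

\begin{lemma}\label{lem:special}
For every $R\subset S$ with $|R|=r$ there is a set $B$ with $R\subset B\subset S$, $|B|=c$ and $|B+B|\le rc$.
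\end{lemma}

\begin{proof}
The pairs $(F,C)\in\Gr(r,V)\times\Gr(c,V)$ with $F\subset C$ and $\dim(CC)\le rc$ form a Zariski closed set. Grassmannians are projective, so its projection to $\Gr(r,V)$ is closed. By Lemma~\ref{lem:closed} the projection contains the span of every $f\in\Omega$, and therefore it is all of $\Gr(r,V)$. Choose a pair with $F=\operatorname{span}\{z^p:p\in R\}$, and take $B=\lead C$. Then $|B+B|\le\dim(CC)\le rc$.
\end{proof}

We use three published results on sumsets.
\begin{itemize}
\item[(F1)] \emph{Freiman's lemma} \cite{Freiman}. If a finite set $B\subset\ZZ^D$ has affine dimension $D$, then $|B+B|\ge(D+1)|B|-D(D+1)/2$.
\item[(F2)] \emph{The Freiman--Bilu theorem} \cite{Bilu}, in the form of Green and Tao \cite[Theorem 1.7]{GT}. Let $\sigma\ge1$ and $0<\varepsilon\le1$. A finite subset $B$ of a torsion-free abelian group with $|B+B|\le\sigma|B|$ is covered by a number of translates, bounded in terms of $\sigma$ and $\varepsilon$, of one generalized arithmetic progression of dimension at most $\lfloor\log_2\sigma+\varepsilon\rfloor$.
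\item[(F3)] \emph{Stanchescu's theorem} \cite{Stanchescu}. Let $B\subset\ZZ^D$ have affine dimension $D\ge2$, with $|B|$ finite and sufficiently large in terms of $D$. If $|B+B|<(D+\frac43)|B|-\frac16(3D^2+5D+8)$, then $B$ lies on $D$ parallel lines.
\end{itemize}
Apply (F2) with $\sigma=2^d-1$ and $\log_2\sigma+\varepsilon<d$. The progression then has at most $d-1$ generators, so there is a constant $M_0=M_0(d)$ with the following property:
\begin{equation}\label{thin}
 \begin{gathered}
 \text{if } B\subset\ZZ^d \text{ is finite and } |B+B|\le r|B|,\\
 \text{then } |\nu(B)|\le M_0 \text{ for some nonzero linear form } \nu:\QQ^d\to\QQ .
 \end{gathered}
\end{equation}
This is the only place where the hypothesis $r<2^d$ is essential.

We also need the universal Freiman model of a finite subset $B$ of a rational vector space. It is
\[
 E(B)=\QQ^B\big/\operatorname{span}\{e_a+e_b-e_{a'}-e_{b'}:\ a+b=a'+b'\}.
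\]
Write $[a]$ for the class of $e_a$. The rule $[a]\mapsto(a,1)$ extends to a linear map on $E(B)$. Hence $[a]+[b]=[a']+[b']$ holds exactly when $a+b=a'+b'$. The set $\tilde B=\{[a]:a\in B\}$ thus satisfies
\[
 |\tilde B|=|B|,\qquad|\tilde B+\tilde B|=|B+B|,
\]
and it has affine dimension $D=\dim E(B)-1$. After an affine change of coordinates it is a subset of $\ZZ^D$.

For a set $H\subset\QQ$ with $|H|\le M_0$ and a tuple $(\eta_1,\dots,\eta_r)\in H^r$, consider the subspace
\begin{equation}\label{Lambda}
 \Lambda=\Big\{\mu\in\QQ^r:\ \sum_j\mu_j[\eta_j]=0\ \text{ in } E(H)\Big\}.
\end{equation}
Once the elements of $H$ are numbered, $\Lambda$ depends only on the list of relations $a+b=a'+b'$ in $H$ and on the positions of the $\eta_j$. The subspaces \eqref{Lambda} therefore form a \emph{finite} family $\mathcal L$, which depends only on $d$ and $r$.

\begin{lemma}\label{lem:points}
There is $\delta=\delta(d)>0$ such that, for $N$ large in terms of $d$, the cube $\{0,\dots,N-1\}^d$ contains distinct points $p_1,\dots,p_r$ with two properties:
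\begin{itemize}
\item[(a)] on each $\Lambda\in\mathcal L$, the map $\pi(\mu)=\sum_j\mu_jp_j$ has rank $\min(\dim\Lambda,d)$;
\item[(b)] for $i\ne j$, every nonzero integer vector parallel to $p_i-p_j$ has supremum norm greater than $\delta N$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the points independently and uniformly. Since $\mathcal L$ is finite, (a) holds outside the zero set of a fixed nonzero polynomial in their coordinates. It therefore fails with probability $O(1/N)$.

There are at most $2d(3k)^{d-1}$ integer vectors of supremum norm $k\ge1$, and each has at most $N/k$ positive integer multiples in $(-N,N)^d$. Summing over $k\le\delta N$ shows that at most $2d\,3^{d-1}\delta^{d-1}N^d$ nonzero values of $p_i-p_j$ violate (b). Each value, including zero, has probability at most $N^{-d}$. The total probability of failure is at most
\[
 \binom r2\big(2d\,3^{d-1}\delta^{d-1}+N^{-d}\big)+O(1/N).
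\]
As $d\ge2$, this is less than one for small $\delta$ and large $N$.
\end{proof}

\begin{lemma}\label{lem:add}
Let $R=\{p_1,\dots,p_r\}$ be as in Lemma~\ref{lem:points}. There is $c_0=c_0(d,\theta)$ such that every $B$ with $R\subset B\subset S$ and $|B+B|\le r|B|$ satisfies $|B|\le c_0$.
\end{lemma}

\begin{proof}
We first show that $[p_1],\dots,[p_r]$ are linearly independent in $E(B)$. Take $\nu$ from \eqref{thin}, and let $\Lambda\in\mathcal L$ be the subspace \eqref{Lambda} for $H=\nu(B)$ and $\eta_j=\nu(p_j)$. Every $\mu\in\Lambda$ satisfies $\sum_j\mu_j\eta_j=0$, so $\pi(\Lambda)\subset\ker\nu$. The rank of $\pi$ on $\Lambda$ is thus less than $d$. By property (a), $\pi$ is injective on $\Lambda$.

Now suppose that $\sum_j\mu_j[p_j]=0$ in $E(B)$. The linear map $E(B)\to E(H)$ given by $[a]\mapsto[\nu(a)]$ shows that $\mu\in\Lambda$. The linear map $[a]\mapsto a$ shows that $\pi(\mu)=0$. Hence $\mu=0$, as claimed.

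It follows that $\tilde B$ has affine dimension $D\ge r-1$. We may assume that $|B|$ exceeds any given constant depending on $d$. The bound in (F1) is increasing in $D$ for $D\le|B|-1$. If $D\ge r$, it therefore gives
\[
 |B+B|\ge(r+1)|B|-r(r+1)/2>r|B|,
\]
contrary to the hypothesis. So $D=r-1$, and $D\ge1$ because $|B|\ge2$. Since $|\tilde B+\tilde B|\le(D+1)|\tilde B|$, the set $\tilde B$ lies on $r-1$ parallel lines. This is (F3) if $D\ge2$, and it is trivial if $D=1$.

Two of the $r$ points, say $[p_i]$ and $[p_j]$, lie on the same line. Applying $[a]\mapsto a$, we find that $B$ lies on $r-1$ lines parallel to $p_i-p_j$. By property (b) and regularity, each of these lines contains at most $\theta/\delta+1$ points of $S$. Thus $|B|\le(r-1)(\theta/\delta+1)$.
\end{proof}

We can now solve \eqref{P1}.

\begin{theorem}\label{thm:sos}
For every $d\ge2$ and $\theta\ge1$ there is $N_0(d,\theta)$ with the following property. Let $S\subset\ZZ^d$ be $(N,\theta)$-regular with $N\ge N_0$, and let $1\le r<2^d$. For all $f\in V^r$ outside a proper algebraic subset:
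\begin{itemize}
\item[(i)] if $h\in V^r$ and $\sum_jf_jh_j=0$, then $h=\Gamma f$ for a skew-symmetric matrix $\Gamma\in\CC^{r\times r}$, and $\dim J(f)=rn-\binom r2$;
\item[(ii)] if $g\in V^r$ and $\sum_jg_j^2=\sum_jf_j^2$, then $g=Of$ for a matrix $O\in\CC^{r\times r}$ with $O^TO=I$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:special}--\ref{lem:add} give $c\le c_0$. Once $N^{d-1}>rc_0^2$, Lemma~\ref{lem:gap} forces $c=r$. Hence $C(f)=F$ on $\Omega$.

The products $f_if_j$, $i\le j$, are linearly independent for $f_j=z_1^{2^j}$, and these monomials lie in $V$ when $N>2^r$. We may therefore shrink $\Omega$ so that the products are independent throughout $\Omega$.

For (i), Lemma~\ref{lem:closed} with $g=\tilde g=0$ gives $h_j\in F$, so $h=\Gamma f$. Then $f^T\Gamma f=0$, and independence of the products makes $\Gamma$ skew-symmetric. Conversely, every skew-symmetric $\Gamma$ gives such a relation, and the dimension formula follows.

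For (ii), let $X$ be the Zariski closure of $\varphi(V^r)$. It is irreducible, and its dimension is the generic rank of $d\varphi$, namely $\dim J(f)$. Shrink $\Omega$ again so that $\varphi(f)$ is a smooth point of $X$. The tangent space at that point is then $J(f)$. If $\varphi(g)=\varphi(f)$, the image $\sum_jg_jV$ of $d\varphi$ at $g$ lies in the same tangent space. Thus each $g_j\in C(f)=F$, and $g=Of$ for some matrix $O$. Finally, $f^T(O^TO-I)f=0$ gives $O^TO=I$.
\end{proof}

\begin{corollary}\label{cor:forms}
Let $d\ge2$, $1\le r<2^d$ and $m\ge m_0(d)$, and let $f_1,\dots,f_r$ be generic complex forms of degree $m$ in $x_0,\dots,x_d$. The decomposition of $\sum_jf_j^2$ into $r$ squares of forms of degree $m$ is unique up to $O(r,\CC)$. The ideal $\mathcal I=(f_1,\dots,f_r)$ has the dimensions predicted by Fr\"oberg's conjecture through degree $2m$:
\[
 \dim\mathcal I_{m+k}=r\binom{k+d}{d}\quad(0\le k<m),\qquad
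 \dim\mathcal I_{2m}=r\binom{m+d}{d}-\binom r2 .
\]
\end{corollary}

\begin{proof}
Setting $x_0=1$ gives the support $\{s\ge0:\sum_is_i\le m\}$, which is $(\lfloor m/d\rfloor+1,d)$-regular. Theorem~\ref{thm:sos} gives uniqueness and the formula in degree $2m$. If $\sum_jf_jh_j=0$ with $\deg h_j=k<m$, then $x_0^{m-k}h=\Gamma f$ by part (i). For large $m$, generic $f_j$ are linearly independent modulo $x_0$. Hence $\Gamma=0$ and $h=0$.
\end{proof}

\subsection{The Threshold for Phase Retrieval}

We return to \eqref{intensity}, with equivalence as defined in Section 2.1.

\begin{theorem}\label{thm:pr}
Let $d\ge2$.
\begin{itemize}
\item[(a)] Let $S$ be symmetric and $(N,\theta)$-regular with $N\ge N_0(d,\theta)$, and let $K<2^{d-1}$. For all $y\in(\CC^S)^K$ outside a proper real algebraic subset, every $x\in(\CC^S)^K$ with $I_x=I_y$ is equivalent to $y$.
\item[(b)] Let $P\subset\RR^d$ be a centrally symmetric $d$-dimensional lattice polytope, and let $S=mP\cap\ZZ^d$ for an integer $m\ge m_0(P)$. Then the conclusion of (a) holds for every $K<2^{d-1}$. For every $K\ge2^{d-1}$, almost every $y$ shares its intensity with uncountably many pairwise inequivalent signals.
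\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{thm:sos} with $r=2K$. A nonzero polynomial on $V^r$ cannot vanish on the real form $V_\RR^r$, so the exceptional signals lie in a proper real algebraic subset. Let $f,g\in V_\RR^r$ represent $y$ and $x$. By \eqref{recast} and the theorem, $g=Of$ with $O^TO=I$. Applying $\sharp$ gives $g=\bar Of$. The $f_j$ are linearly independent, so $O$ is real.

(b) The set $S$ is symmetric and regular, with $\theta$ depending only on $P$ and with $N\to\infty$ as $m\to\infty$. This gives the first claim.

Now let $r=2K=2^d$. The intensities lie in a real vector space of dimension $|S-S|=|S+S|$. Almost every $y$ is a point where the map $y\mapsto I_y$ has maximal rank. Near such a point its level set is a manifold of dimension at least $2^d|S|-|S+S|$.

By Ehrhart's theorem \cite{BR}, $|mP\cap\ZZ^d|=a_dm^d+a_{d-1}m^{d-1}+O(m^{d-2})$ with $a_{d-1}>0$. Since $S+S\subset2mP$,
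\[
 2^d|S|-|S+S|\ \ge\ 2^{d-1}a_{d-1}m^{d-1}-O(m^{d-2})\ >\ \binom r2
\]
for large $m$. Orbits have dimension at most $\binom r2$, so countably many of them cannot cover the level set.

For larger $K$, vary the first $2^{d-1}$ components in this way and keep the others fixed. Two tuples in $V_\RR^r$ are equivalent exactly when their tensors $\sum_jf_j\otimes f_j$ agree. Appending the same components to two inequivalent signals therefore leaves them inequivalent.
\end{proof}

The table lists the resulting limits for large degrees and large polytopes.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
$d$ & Squares, from \cite{OT} & Squares, Corollary~\ref{cor:forms} & Components, Theorem~\ref{thm:pr}\\
\hline\hline
$2$ & $r\le3$ & $r\le3$ & $K=1$\\ \hline
$3$ & $r\le4$ & $r\le7$ & $K\le3$\\ \hline
$4$ & $r\le5$ & $r\le15$ & $K\le7$\\ \hline
general & $r\le d+1$ & $r\le2^d-1$ & $K\le2^{d-1}-1$\\ \hline
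\end{tabular}
\end{center}

\section{Sampling, Stability and the ADMM Solver}

We now turn to the finite problem \eqref{LS}. Write $b(x)=(\|A_tx\|^2)_{t\le T}$, and let
\[
 \Delta=2Kn-K(2K-1)
\]
be the number of real unknowns minus the dimension of $O(2K)$. If $T<\Delta$, no choice of frequencies gives generic uniqueness. Indeed, near almost every signal the level set of $b$ has dimension at least $2Kn-T>K(2K-1)$. We show that $\Delta+1$ frequencies are enough.

For data $b(y)$ and a penalty $\rho>0$, put $\ell_t(x)=(\|A_tx\|^2-b_t(y))^2$. The operator studied in \cite{RMB} is, up to scaling,
\[
 \prox_t(w)=\operatorname*{argmin}_x\ \ell_t(x)+\tfrac\rho2\|x-w\|^2 .
\]
Consensus ADMM \cite{Boyd}, with dual variables initialized so that $\sum_tu_t=0$, is the iteration
\begin{equation}\label{admm}
 x_t^+=\prox_t(\zeta-u_t),\qquad \zeta^+=\frac1T\sum_tx_t^+,\qquad u_t^+=u_t+x_t^+-\zeta^+ .
\end{equation}

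\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:pr}(a), fix $y$ outside the exceptional set constructed there, and let $\mathcal O$ be its orbit. Let $T\ge\Delta+1$. For almost every $(\omega_1,\dots,\omega_T)\in\TT^T$:
\begin{itemize}
\item[(i)] The global minimizers of \eqref{LS} with data $b(y)$ are exactly the points of $\mathcal O$.
\item[(ii)] There is $a>0$, depending on $y$ and the frequencies, with $\|b(x)-b(y)\|\ge a\dist(x,\mathcal O)$ for all $x$. Every global minimizer of \eqref{LS} with data $b(y)+e$ lies within $2\|e\|/a$ of $\mathcal O$.
\item[(iii)] For every $\rho>0$, if $\zeta$ starts sufficiently close to $\mathcal O$ and the $u_t$ start sufficiently close to zero, then \eqref{admm} converges linearly, and $\zeta$ tends to a point of $\mathcal O$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We use a standard dimension argument; see \cite{GGU} for a general version. Let $f$ represent $y$, let $q_0=\varphi(f)$, and recall that $X=\overline{\varphi(V^r)}$ has dimension $\Delta$. Put
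\[
 X_t=\{q\in X\setminus\{q_0\}:\ q(\omega_i)=q_0(\omega_i)\text{ for } i\le t\}.
\]
Pick a point $q$ in each irreducible component of $X_t$. For almost every $\omega_{t+1}$, all these points satisfy $q(\omega_{t+1})\ne q_0(\omega_{t+1})$. So the dimension drops at each step, and $X_T$ is empty for almost every choice of frequencies. Then $b(x)=b(y)$ implies $I_x=I_y$, and Theorem~\ref{thm:pr} gives $x\in\mathcal O$.

(ii) By the same argument, evaluation at the $\omega_t$ is almost surely injective on the $\Delta$-dimensional space $J(f)$. As $f_1V\subset J(f)$, it is also injective on $V$. The differential of $b$ at $y$ is
\[
 h\in V_\RR^r\ \longmapsto\ \Big(2\omega_t^{-\tau}\sum_jf_j(\omega_t)h_j(\omega_t)\Big)_{t\le T}.
\]
By Theorem~\ref{thm:sos}(i), its kernel consists of the vectors $\Gamma f$ with $\Gamma$ skew-symmetric, and applying $\sharp$ shows that $\Gamma$ is real. This kernel is the tangent space of the compact manifold $\mathcal O$. By invariance, the same holds at every point of $\mathcal O$.

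Taylor expansion in the normal directions gives the inequality near $\mathcal O$. On compact sets disjoint from $\mathcal O$ it follows from (i). For large $x$ it holds because $\sum_t\|A_tx\|^2$ is a positive definite quadratic form. Finally, a minimizer $\hat x$ for the perturbed data has residual at most $\|e\|$, so $\|b(\hat x)-b(y)\|\le2\|e\|$.

(iii) We regard $\CC^M$ as a real Euclidean space. At $y^*\in\mathcal O$, the function $\ell_t$ vanishes and has Hessian $H_t=2\nabla b_t\nabla b_t^T\succeq0$. Any minimizer $x$ in the definition of $\prox_t(w)$ satisfies $\|x-w\|\le\|y^*-w\|$, so it is close to $y^*$ when $w$ is. The implicit function theorem then shows that $\prox_t$ is single-valued and smooth near $y^*$. It fixes $y^*$ and has derivative $(I+H_t/\rho)^{-1}$ there.

Set $w_t=\zeta-u_t$. Let $\Pi$ be the orthogonal projection onto the diagonal of $(\CC^M)^T$, and let $\mathcal P(w)=(\prox_t(w_t))_t$. Then \eqref{admm} becomes
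\[
 w^+=\Theta(w)=\tfrac12\big(w+(2\Pi-I)(2\mathcal P(w)-w)\big).
\]
This map fixes each point of $\mathcal M=\{(y^*,\dots,y^*):y^*\in\mathcal O\}$. Its derivative there is $L=\frac12(I+(2\Pi-I)G)$, where
\[
 G=\operatorname{diag}\big(2(I+H_t/\rho)^{-1}-I\big)
\]
is symmetric with eigenvalues in $(-1,1]$.

It follows that $\|Lh\|\le\|h\|$, and that equality requires $Gh=h$ and $\Pi h=h$. In that case $h=(h_0,\dots,h_0)$ with $H_th_0=0$ for all $t$, so $h$ is tangent to $\mathcal M$ by the proof of (ii). By compactness, $L$ therefore shrinks all normal vectors by a uniform factor less than one.

Expanding $\Theta$ at the point of $\mathcal M$ nearest to $w$ gives $\lambda<1$ such that, near $\mathcal M$,
\[
 \dist(\Theta(w),\mathcal M)\le\lambda\dist(w,\mathcal M),\qquad
 \|\Theta(w)-w\|\le2\dist(w,\mathcal M).
\]
The iterates thus converge linearly to a point of $\mathcal M$. The variables $\zeta$ and $u$ are recovered linearly from $w$, which proves the claim.
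\end{proof}

\section{Conclusions}

For complex components on a large symmetric lattice polytope, one diffraction pattern determines a generic signal up to $O(2K)$ exactly when $K<2^{d-1}$. Below this threshold, $\Delta+1$ generic samples of a generic signal suffice for stable recovery, and the proximal scheme of \cite{RMB} converges locally at a linear rate. The underlying theorem shows that generic sums of fewer than $2^d$ squares are identifiable on all large regular supports.

The results have the following limits. The size $N_0$ inherits the constants of (F2) and has not been optimized, so the theorems do not certify a given small array. Real-valued components form a null set in our signal space, as do components with different supports, and neither case is covered. The same applies to the linked components that arise from orientational averaging in solution scattering and fiber diffraction. For supports without central symmetry, the recasting \eqref{recast} is not available and the constraint ratio suggests a higher threshold. Proving that threshold, and finding a solver with a global guarantee, remain open.

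\end{document}
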